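\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{{\rm d}}

\begin{document}
\title[Stochastic control under renewal intervention]{On stochastic control under renewal intervention: the exact cost of waiting in a general L\'evy-driven model}
\author{Claude}
\date{Autonomous unpublished manuscript}

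\begin{abstract}
We consider a one-directional control problem in which action can be taken only at the arrival times of an independent renewal process, whose spacings have mean $h$ and finite variance. The running cost is smooth, of quadratic growth and uniformly convex in the control. It depends on a multidimensional L\'evy process or, on a finite horizon, on the solution of a L\'evy-driven equation with smooth coefficients. The noise needs only a fourth moment and may be degenerate. We find the exact term of order $h$ in the loss relative to continuous intervention. It is the mean waiting time times a constant in which control triggered by a jump has weight one and all other control has weight one half. Hence periodic intervention is matched, to first order, by Poissonian intervention at twice the frequency. The expansion also holds for optimal stopping at almost every level of the reward, including Bermudan puts at almost every strike. On a finite horizon and without a Gaussian part, we also determine the asymptotically best of all schedules with $n$ dates.
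\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 93E20, 60G40, 35R35}
\end{abstract}

\maketitle

\section{Introduction}

Many control problems are solved in continuous time although the decisions they describe are taken on a calendar. Poissonian intervention models, introduced by Wang \cite{Wang} and Dupuis and Wang \cite{DW02}, lie between the two descriptions. The controller has to wait for an opportunity, but the problem remains time-homogeneous. For a convex running cost, a barrier strategy was shown to be optimal by P\'erez, Yamazaki and Bensoussan \cite{PYB} for spectrally negative L\'evy processes, and by Noba and Yamazaki \cite{NY} for one-dimensional L\'evy processes with jumps in both directions. The latter paper also proves convergence to the continuous-time solution as the rate of opportunities grows.

One motivation given in \cite{NY} is that Poisson or Erlang opportunities can stand in for equally spaced ones. The evidence cited there is numerical, and the convergence theorem has no rate. This leaves three questions. How much is lost by waiting? Which Poissonian model is the right substitute for a given periodic one? Where should a limited number of opportunities be placed?

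We study these questions for the following problem. Let $Y$ be a L\'evy process in $\R^d$ or, if the horizon $T$ is finite, the solution of an equation with smooth coefficients driven by one. The controller chooses a nondecreasing process $R$ to minimize
\[
\E\Big[\int_0^T e^{-qt}f(r+R_t,Y_t)\,\diff t+e^{-qT}F(r+R_{T-},Y_T)\Big].
\]
Here $f$ is smooth, of quadratic growth and uniformly convex in its first variable; Section \ref{sec_problem} lists the precise conditions. Let $v$ be the optimal value. Let $v^h$ be the optimal value when $R$ can move only at renewal times with spacings $h\zeta_1,h\zeta_2,\dots$, where $\E\zeta=1$ and $\E\zeta^2<\infty$. Our main result, Theorem \ref{thm_main}, states that from every initial state
\begin{equation}\label{intro}
v^h-v=\frac{h\,\E\zeta^2}{2}\Big(\mathsf J+\frac12\,\mathsf C\Big)+o(h).
\end{equation}
The first factor is the mean waiting time. The constants $\mathsf J$ and $\mathsf C$ are read off the continuous-time solution. Each unit of control has an explicit cost of postponement per unit of time. The constant $\mathsf J$ is the expected discounted sum of these costs over the units applied at a jump of $Y$, and $\mathsf C$ is the same sum over the other units applied after time zero. We assume a fourth moment and nothing else about the noise. In particular, we need no ellipticity, no transition density and no restriction on the activity of the jumps. No assumption is made on the free boundary.

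By \eqref{intro}, the Poissonian model with rate $1/h$ is, to first order, exactly as far from the model with period $h$ as the continuous-time model is. The rate $2/h$ reduces the error to $o(h)$. We derive \eqref{intro} from the same expansion for optimal stopping, which holds at almost every level of the reward and covers finite-horizon Bermudan puts at almost every strike. When $T<\infty$ and there is no Gaussian part, Theorem \ref{thm_schedule} answers the third question to first order, among all schedules with $n$ dates.

The closest earlier result known to us is that of Dupuis and Wang \cite{DW05}. They found the term of order $h$ for perpetual stopping of a one-dimensional diffusion on a regular grid, assuming threshold rules and smooth fit. Their constant, $\Theta-\Gamma^2\approx0.589-0.582^2$, is the $1/4$ that \eqref{intro} gives for $\zeta\equiv1$. The underlying random walk problem goes back to Chernoff \cite{Chernoff}. For the finite-horizon put, leading corrections were derived by formal matched asymptotics. Howison \cite{Howison} treats the Bermudan case, and Howison, Reisinger and Witte \cite{HRW} treat the penalty method, which is the Poissonian case. Upper bounds of order $h$ are classical; see \cite{Lamberton,HRW}. For recent work on Poisson and Erlang exercise opportunities see \cite{Poi26,Erl26}, and for the cost of holding actions fixed in the control of jump processes see \cite{Zhong}. An expansion in $h$ underlies the extrapolation method of Geske and Johnson \cite{GJ}, and current numerical work still takes it as an assumption \cite[Section 6.3]{Spec26}. We know of no earlier proof of the first-order term on a finite horizon or in several dimensions for general jump or degenerate noise.

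The main difficulty is that the loss arises in a thin layer around the free boundary. Regularity theories for such boundaries require either ellipticity \cite{Caffarelli} or jump kernels of a particular form \cite{CRS}. We use two observations instead. First, the error terms in the usual semiconvexity estimate are proportional to the expected time to stopping. This gives the stopping region a convex tangent cone at every boundary point. Second, for almost every level, the value grows at most quadratically at the point where the process enters the stopping region. Together they show that, at an entry point on the boundary, either waiting is free to first order or the problem is locally that of a one-dimensional Brownian motion.

Section \ref{sec_problem} states the problem. Section \ref{sec_stopping} reduces it to optimal stopping and describes the entry points. The expansion is proved in Section \ref{sec_main}, and the schedule is optimized in Section \ref{sec_schedule}. Section \ref{sec_examples} gives examples and Section \ref{sec_conclusion} concludes. The more technical proofs are collected in the appendix. The letter $C$ denotes a constant that may change from line to line.

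\section{Problem}\label{sec_problem}

Let $L$ be a multidimensional L\'evy process with L\'evy measure $\Pi$, and let $(\cF_t)$ be its usual filtration. Its Gaussian part $B$ is a Brownian motion whose covariance matrix $\Sigma$ may be singular or zero. Fix a discount rate $q>0$ and a horizon $T\in(0,\infty]$. The uncontrolled process $Y$ takes values in $\R^d$ and solves
\[
\diff Y_t=\sigma(Y_{t-})\,\diff L_t,\qquad Y_0=y.
\]
A drift is included by taking time as a coordinate of $L$.

\begin{assumption}[Assumption on $Y$]\label{ass_Y}
\begin{enumerate}
\item We have $\E|L_1|^4<\infty$.
\item The function $\sigma$ is $C^2$ with bounded first and second derivatives. If $T=\infty$, it is constant.
\end{enumerate}
\end{assumption}

A strategy is a nonnegative, nondecreasing, right-continuous adapted process $R$ on $[0,T)$, with $R_{T-}<\infty$ if $T<\infty$. For $x=(r,y)\in\R^{1+d}$, let
\begin{equation}\label{cost}
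v(x):=\inf_R\E\Big[\int_0^Te^{-qt}f(r+R_t,Y_t)\,\diff t+e^{-qT}F(r+R_{T-},Y_T)\Big].
\end{equation}
All terminal terms are omitted when $T=\infty$.

\begin{assumption}[Assumption on the costs]\label{ass_f}
The functions $f$ and $F$ are continuous with at most quadratic growth, and the following hold.
\begin{enumerate}
\item The function $g:=\partial_rf$ is $C^2$ with bounded first and second derivatives, and $\partial_rg\ge c_0>0$.
\item The function $\psi:=\partial_rF$ is nonnegative, Lipschitz and nondecreasing in $r$, and $\psi(x)+C|x|^2$ is convex for some $C$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem_NY}
A proportional cost $C_0\int_{[0,T)}e^{-qt}\diff R_t$ is included by adding $qC_0r$ to $f$ and $C_0r$ to $F$, where $C_0\ge0$ if $T<\infty$. The model of \cite{NY} has $d=1$, $T=\infty$ and $f(r,y)=f_0(r+y)+qC_0r$. Assumption \ref{ass_f} then asks that $f_0\in C^3$, that $f_0''\ge c_0$, and that $f_0''$ and $f_0'''$ be bounded. This is stronger than the condition on $f_0$ in \cite{NY}.
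\end{remark}

We let the frequency of the opportunities vary with time.

\begin{assumption}[Assumption on the clock]\label{ass_clock}
The variables $\zeta,\zeta_1,\zeta_2,\dots$ are positive, i.i.d.\ and independent of $L$, with $\E\zeta=1$ and $\E\zeta^2<\infty$. The function $\lambda:\R\to(0,\infty)$ is continuous and bounded away from $0$ and $\infty$.
\end{assumption}

Put $S_n:=\zeta_1+\dots+\zeta_n$, $S_0:=0$ and $\Lambda(t):=\int_0^t\lambda(s)\diff s$. For $h>0$, the control opportunities are
\[
T_n:=\Lambda^{-1}(hS_n),\qquad n\ge0.
\]
Let $v^h(x)$ be the infimum in \eqref{cost} over the strategies that move only at these times and are adapted to the filtration generated by $L$ and the arrivals. Note that time zero is an opportunity. Our aim is to find $\lim_{h\downarrow0}h^{-1}(v^h-v)$. Assumptions \ref{ass_Y}--\ref{ass_clock} are in force throughout.

We write $X_t:=(r,Y_t)$ and $\mathbf e:=(1,0)\in\R^{1+d}$. We add a zero first row to $\sigma$, so that $\diff X=\sigma(X_-)\diff L$. Standard estimates give
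\begin{equation}\label{moments}
\E_x\sup_{s<T+2}e^{-qs}(1+|X_s|)^i\le C(1+|x|)^i,\qquad i=1,2,3.
\end{equation}
Moreover, uniformly in $x$,
\begin{equation}\label{small}
\E_x\sup_{s'\le s}|X_{s'}-x-\sigma(x)B_{s'}|\le(1+|x|)\,o(\sqrt s),\qquad s\downarrow0.
\end{equation}
Indeed, $\int(\sigma(X_-)-\sigma(x))\diff L$ contributes at most $Cs(1+|x|)$, and for every $\eps>0$
\[
\E\sup_{s'\le s}|L_{s'}-B_{s'}|\le2\Big(s\int_{|\xi|\le\eps}|\xi|^2\Pi(\diff\xi)\Big)^{1/2}+C_\eps s.
\]
Thus, if $x_j\to x$ and $\delta_j\downarrow0$, the process $s\mapsto(X_{\delta_j^2s}-x_j)/\delta_j$ under $\p_{x_j}$ converges in law, locally uniformly, to
\[
W:=\sigma(x)B.
\]
This is a nondegenerate Brownian motion in the subspace $V:=\operatorname{range}(\sigma(x)\Sigma^{1/2})$, which may be $\{0\}$. The point $x$ will always be clear from the context. When passing to the limit, we use the Skorokhod representation to regard this convergence as almost sure.

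\section{The associated stopping problems}\label{sec_stopping}

Let $\cE:=(-1,T)\times\R^{1+d}$. For $z=(t,x)\in\cE$, write $\theta:=T-t$ and $z+w:=(t,x+w)$. Under $\p_z$, let $X_0=x$ and $Z_s:=(t+s,X_s)$. For a stopping time $\tau\le\theta$, define
\[
\Phi(z,\tau):=\E_z\Big[\int_0^\tau e^{-qs}g(X_s)\diff s+e^{-q\theta}\psi(X_\theta)1_{\{\tau=\theta\}}\Big],\qquad u(z):=\sup_\tau\Phi(z,\tau).
\]
Let $u^h(z)$ be the supremum over the stopping times that equal either $\theta$ or an opportunity, with the clock restarted at time $t$. At $t=T$, both functions equal $\psi$.

The functions $u$ and $u^h$ are nondecreasing in $r$, and $u$ is Lipschitz in $r$. We have $0\le u^h\le u\le C(1+|x|)$, and the choice $\tau=\theta$ shows that
\begin{equation}\label{positive}
u^h(t,r,y)>0\quad\text{if }t<T\text{ and }r\ge C(1+|y|).
\end{equation}
We use the standard facts of optimal stopping \cite[Chapter I]{PS}. The function $u$ is continuous, and the stopping region $S:=\{z\in\cE:u(z)=0\}$ is closed in $\cE$. We write $S^\circ$ and $\partial S$ for its interior and its boundary in $\cE$. The time
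\[
\tau^*:=\inf\{s\ge0:Z_s\in S\}\wedge\theta
\]
is optimal. For $u^h$, it is optimal to stop at the first opportunity at which $u^h=0$, or at $\theta$ if there is none.

The next identity is the usual connection between monotone control and stopping \cite{KS,BK}; see Appendix \ref{app_layer}. The unit of control with label $\ell$ is applied at the optimal stopping time for the initial state $x+\ell\mathbf e$.

\begin{proposition}\label{prop_layer}
For all $x$, we have $v^h(x)-v(x)=\int_0^\infty(u-u^h)(0,x+\ell\mathbf e)\,\diff\ell$.
\end{proposition}

\subsection{Tangent cones}
The point of the next lemma is that the factor $m(z)$ multiplies the error terms as well as the linear term. Normalizing a reward by the expected time to stopping is the idea behind the Gittins index; see \cite{BE}. The proof is in Appendix \ref{app_key}.

\begin{lemma}\label{lem_key}
For each $z\in\cE\setminus S$, there are $m(z)\in(0,1/q]$ and $p(z)\in\R^{1+d}$ with $p(z)\cdot\mathbf e\ge c_0$ such that the following holds. For each compact subset of $\cE$, there are constants $C,\eps_0>0$ and a continuous nondecreasing function $\varpi(s)=o(\sqrt s)$ for which $|p(z)|\le C$ and
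\begin{equation}\label{key}
u(t+s,x+w)\ge u(z)+m(z)\big(p(z)\cdot w-C|w|^2-\varpi(|s|)\big)
\end{equation}
whenever $z=(t,x)\notin S$ lies in that subset and $|s|,|w|\le\eps_0$.
\end{lemma}

Since $u\ge0$, the lemma has two consequences, both locally uniform in $z\in\cE$. The function $u(t,x)+C|x|^2$ is locally convex in $x$. Also, for small $s$ and $w$,
\begin{equation}\label{mono}
u(t+s,x+w+\ell\mathbf e)\ge u(t,x)\quad\text{if }\ell\ge C\big(|w|+\varpi(|s|)\big).
\end{equation}

Fix $z\in\partial S$. Let $\mathcal P$ be the set of limit points of $p(z')$ as $z'\to z$ with $z'\notin S$. It is nonempty and compact. Hence
\[
\cK:=\{w\in\R^{1+d}:p\cdot w<0\text{ for all }p\in\mathcal P\}
\]
is an open convex cone, and it contains $-\mathbf e$. We shall repeatedly consider sequences of the form
\begin{equation}\label{seq}
\begin{gathered}
z_j=(t_j,x_j)\to z,\qquad 0<\delta_j\to0,\qquad \sup_j|s_j|<\infty,\qquad w_j\to w,\\
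z_j':=(t_j+\delta_j^2s_j,\ x_j+\delta_jw_j).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem_cone}
Let $z\in\partial S$ and assume \eqref{seq}. The following hold for all large $j$.
\begin{enumerate}
\item[(i)] If $w\in\cK$, then $u(z_j')\le u(z_j)$. If in addition $z_j\in S$, then $z_j'\in S^\circ$.
\item[(ii)] If $w\in-\cK$ and $z_j\in\partial S$, then $z_j'\notin S$.
\item[(iii)] If $w\notin\overline\cK$ and $z_j=z$, then $z_j'\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z_j'\notin S$, then \eqref{key} at $z_j'$ gives, for large $j$,
\[
u(z_j)\ge u(z_j')+m(z_j')\,\delta_j\big(-p(z_j')\cdot w_j-o(1)\big)>u(z_j').
\]
This proves the inequality. It also shows that $z_j\in S$ implies $z_j'\in S$ for large $j$. The same is true of every sufficiently small perturbation of the sequence $z_j'$, so that $z_j'\in S^\circ$.

(ii) If $z_j'\in S$, then (i) with the roles of the two points exchanged gives $z_j\in S^\circ$.

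(iii) Choose $p\in\mathcal P$ with $p\cdot w>0$, and points $z^i\notin S$ with $z^i\to z$ and $p(z^i)\to p$. Use \eqref{key} at $z^i$ to bound $u(z_j')$ from below. As $i\to\infty$, the bracket in \eqref{key} tends to $\delta_j(p\cdot w_j-o(1))$, which is positive for large $j$.
\end{proof}

By (i) and monotonicity in $r$, if $z\in\partial S$, then $z-\ell\mathbf e\in S^\circ$ for all $\ell>0$. Thus
\begin{equation}\label{once}
\text{every line parallel to $\mathbf e$ meets $\partial S$ at most once.}
\end{equation}

\subsection{The cost of postponement}
For $z=(t,x)\in S$, define
\begin{equation}\label{kappa}
\kappa(z):=-g(x)-\int u\big(z+\sigma(x)\xi\big)\,\Pi(\diff\xi)\ \in[-\infty,\infty).
\end{equation}
This is the running loss from not stopping, less the value of the chance of jumping out of $S$. Let $a:=\kappa$ on $S^\circ$, and let $a:=0$ elsewhere, including for $t\ge T$. Put
\[
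A_s:=\int_0^se^{-qs'}a(Z_{s'})\,\diff s'.
\]
The following is proved in Appendix \ref{app_mart}.

\begin{lemma}\label{lem_mart}
The function $a$ is continuous on $S^\circ$, and $0\le a\le g^-$. Under each $\p_z$, the process
\[
\int_0^se^{-qs'}g(X_{s'})\diff s'+A_s+e^{-qs}u(Z_s),\qquad s\le\theta,
\]
is a martingale.
\end{lemma}

\subsection{Entry points}
We call a point $z\in S$ \emph{quadratic} if $\sup_{\ell>0}\ell^{-2}u(z+\ell\mathbf e)<\infty$. The next proof is a conditional form of the Hardy--Littlewood maximal inequality, in the spirit of Airault and F\"ollmer \cite{AF}.

\begin{proposition}\label{prop_entry}
Fix $y$. For Lebesgue-almost every $r$, the following holds $\p_{(0,r,y)}$-a.s.\ on $\{0<\tau^*<T\}$. The point $Z_{\tau^*}$ is quadratic, and it lies in $S^\circ$ if and only if $Y$ jumps at $\tau^*$.
\end{proposition}

\begin{proof}
If $Y$ does not jump at $\tau^*>0$, then $Z_{\tau^*}\in\partial S$. Conversely, each path of $Y$ has countably many jump times $s$. By \eqref{once}, only countably many $r$ satisfy $(s,r,Y_s)\in\partial S$ at one of them. Fubini's theorem gives the second claim.

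Let $\tau_r$ be the time $\tau^*$ for the level $r$, and let $z_r:=(\tau_r,r,Y_{\tau_r})$. Put
\[
I_r:=\int_0^{\tau_r}e^{-qs}\diff s+1_{\{\tau_r=T\}}.
\]
Both $\tau_r$ and $I_r$ are nondecreasing in $r$, and $0\le I_r\le1+1/q$. The rule that is optimal from $z_r+\ell\mathbf e$ earns at most $u(z_r)=0$ from $z_r$. Since $g$ and $\psi$ are Lipschitz, it follows that
\begin{equation}\label{increment}
e^{-q\tau_r}u(z_r+\ell\mathbf e)\le C\ell\,\E[I_{r+\ell}-I_r\mid\cF_{\tau_r}]\quad\text{on }\{\tau_r<T\}.
\end{equation}
Fix $M$ and $n$. Let $G_r\in\cF_{\tau_r}$ be the event that $\tau_r<T$ and the left side of \eqref{increment} exceeds $M\ell^2$ for some $\ell\in\{1,2^{-1},\dots,2^{-n}\}$. On a grid $r_0+2^{-n}\mathbb N$, let $r_1$ be the first point at which $G_r$ occurs, and let $\ell_1$ be the largest such $\ell$. Let $r_2$ be the first such point with $r_2\ge r_1+\ell_1$, and so on. The intervals $[r_i,r_i+\ell_i)$ are disjoint and cover all the grid points at which $G_r$ occurs. Since $\{r_i=r,\ \ell_i=\ell\}\in\cF_{\tau_r}$, inequality \eqref{increment} gives
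\[
2^{-n}\sum_{r\in r_0+2^{-n}\mathbb N}\p(G_r)\le\E\sum_i\ell_i\le\frac CM\,\E\sum_i(I_{r_i+\ell_i}-I_{r_i})\le\frac CM.
\]
Averaging over $r_0$ and letting $r_0\to-\infty$, we obtain $\int_\R\p(G_r)\diff r\le C/M$. Let $n\to\infty$ and then $M\to\infty$. For almost every $r$, this bounds $\ell^{-2}u(z_r+\ell\mathbf e)$ almost surely over $\ell\in\{2^{-i}:i\ge0\}$. That suffices, because $u$ is monotone and Lipschitz in $r$.
\end{proof}

We now describe the quadratic boundary points. We use Caffarelli's classification of homogeneous solutions \cite{Caffarelli}, \cite[Chapter 3]{PSU}. It says that a nonzero function $U\ge0$ on a Euclidean space that is homogeneous of degree two and solves $\frac12\Delta U=1_{\{U>0\}}$ is either a polynomial or $((\nu\cdot w)^+)^2$ for a unit vector $\nu$.

\begin{proposition}\label{prop_blowup}
Let $z\in\partial S$ be quadratic. Then $0\le\kappa(z)\le g^-(x)$, and the following hold.
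\begin{enumerate}
\item[(i)] If $\kappa(z)=0$, then as $s\downarrow0$ we have $\E_zA_s=o(s)$, and $u(Z_s)/s\to0$ in $\p_z$-probability.
\item[(ii)] If $\kappa(z)>0$, then there is a linear form $\nu$ on $V$ such that $\nu(W)$ is a standard Brownian motion and $\cK\cap V=\{\nu<0\}$. For every sequence \eqref{seq} with $z_j\in\partial S$ and $w\in V$,
\[
\delta_j^{-2}u(z_j')\to\kappa(z)\,(\nu(w)^+)^2.
\]
If also $\nu(w)\ne0$, then $a(z_j')\to\kappa(z)1_{\{\nu(w)<0\}}$.
\end{enumerate}
\end{proposition}

We call the points in (ii) \emph{regular}. There are none if $\Sigma=0$.

\begin{proof}
Write $\kappa=\kappa(z)$. In Steps 1--3, we fix $\delta_j\to0$ and $z_j\in\partial S$ with $z_j\to z$ such that
\begin{equation}\label{unif_quad}
u(z_j+\ell\mathbf e)\le C\ell^2\quad\text{for all large $j$ and all }\ell>0.
\end{equation}
The constant sequence $z_j=z$ has this property.

\emph{Step 1: compactness.} By \eqref{mono}, \eqref{unif_quad} and the linear growth of $u$,
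\begin{equation}\label{growth}
u(t_j+s,x_j+w)\le C(|w|^2+|s|)
\end{equation}
for small $s$ and all $w$. On each ball, the functions $w\mapsto\delta_j^{-2}u(z_j+\delta_jw)$ are eventually bounded and semiconvex, uniformly in $j$. Along a subsequence, they converge locally uniformly to a function $U$ with $0\le U(w)\le C|w|^2$. Since $\varpi(\delta_j^2|s_j|)=o(\delta_j)$, inequality \eqref{mono} shows that $\delta_j^{-2}u(z_j')\to U(w)$ for all $s_j$ and $w_j$ as in \eqref{seq}. By Lemma \ref{lem_cone}(i), $U=0$ on $\cK$.

\emph{Step 2: if $w\in\cK$, then $a(z_j')\to\kappa$.} By Lemma \ref{lem_cone}(i), there is $c>0$ such that the integrand defining $\kappa(z_j')$ vanishes for $|\xi|\le c\delta_j$ and large $j$. For the other $\xi$, it is at most $C|\xi|^2$ by \eqref{growth}. Dominated convergence proves the claim. In particular, $0\le\kappa\le g^-(x)$.

\emph{Step 3: a mean value identity.} Fix $w$ and $s>0$. Start the process at $z_j+\delta_jw$, and put $\eta_j:=X_{\delta_j^2s}-x_j$. Then $\eta_j/\delta_j\to w+W_s$ in law. If $\varphi\in C_c^2$ vanishes near zero, Dynkin's formula gives
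\[
\delta_j^{-2}\E\varphi(\eta_j)\to s\int\varphi(\sigma(x)\xi)\,\Pi(\diff\xi).
\]
The It\^o isometry gives
\[
\delta_j^{-2}\E|\eta_j|^2\to\E|w+W_s|^2+s\int|\sigma(x)\xi|^2\,\Pi(\diff\xi).
\]
By the first two limits, the regions $|\eta_j|\le M\delta_j$ and $1/M\le|\eta_j|\le M$ account for the whole of the third limit when $j\to\infty$ and then $M\to\infty$. Outside these regions, $u(Z_{\delta_j^2s})\le C|\eta_j|^2$ by \eqref{growth}. Therefore
\[
\delta_j^{-2}\E u(Z_{\delta_j^2s})\to\E U(w+W_s)+s\int u(z+\sigma(x)\xi)\,\Pi(\diff\xi).
\]
Together with Lemma \ref{lem_mart}, this yields
\begin{equation}\label{mean}
\E U(w+W_s)-U(w)=\kappa s-\lim_j\delta_j^{-2}\,\E_{z_j+\delta_jw}A_{\delta_j^2s}.
\end{equation}
If $\kappa=0$, take $z_j=z$, $w=0$ and $s=1$. Both $\E U(W_1)$ and the limit in \eqref{mean} are nonnegative, so both vanish. The sequence $\delta_j$ was arbitrary, and (i) follows. From now on, $\kappa>0$.

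\emph{Step 4: $V$ meets $\cK$.} Suppose not, and take $z_j=z$. Since $\overline\cK-\ell\mathbf e\subset\cK$ for $\ell>0$, the affine spaces $\mathbf e+V$ and $2\mathbf e+V$ do not meet $\overline\cK$. By Lemma \ref{lem_cone}(iii) and \eqref{mean}, on both of them
\begin{equation}\label{poisson}
\E U(w+W_s)=U(w)+\kappa s.
\end{equation}
Hence $U(2\mathbf e+\cdot)-U(\mathbf e+\cdot)$ is a nonnegative harmonic function on $V$. It is therefore a constant $c_1$. By \eqref{mono}, for $w,w'\in V$ with $|w'|\le1/C$,
\[
U(\mathbf e+w+w')\le U(2\mathbf e+w)=U(\mathbf e+w)+c_1.
\]
So $U$ grows at most linearly on $\mathbf e+V$, and $\E U(\mathbf e+W_s)=O(\sqrt s)$ as $s\to\infty$. This contradicts \eqref{poisson}.

\emph{Step 5: the limit for $z_j=z$.} Give $V$ the Euclidean structure in which $W$ is standard. By Step 4, $\cK\cap V$ is a nonempty open convex cone in $V$, different from $V$. Its closure is $\overline\cK\cap V$, and its boundary in $V$ is a null set. By Step 2 and Lemma \ref{lem_cone}(iii), for $w\in V$ the right side of \eqref{mean} equals $\kappa\int_0^s\p(w+W_{s'}\notin\cK)\diff s'$. Thus, in the sense of distributions on $V$,
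\begin{equation}\label{pde}
\tfrac12\Delta U=\kappa1_{V\setminus\cK},\qquad U=0\text{ on }\cK\cap V.
\end{equation}
Two solutions of \eqref{pde} differ by a harmonic function that vanishes on an open set. The solution is therefore unique, and hence homogeneous of degree two. By elliptic regularity, $\Delta U=0$ almost everywhere on $\{U=0\}$, so that $\frac12\Delta U=\kappa1_{\{U>0\}}$. The function $U$ is nonzero and vanishes on an open set, so it is not a polynomial. The classification gives $U=\kappa(\nu^+)^2$ on $V$ and $\cK\cap V=\{\nu<0\}$.

\emph{Step 6: moving centers.} Every sequence $z_j\in\partial S$ with $z_j\to z$ satisfies \eqref{unif_quad}. Otherwise, along a subsequence, $\ell_j^{-2}u(z_j+\ell_j\mathbf e)\to\infty$, and necessarily $\ell_j\to0$. Lemma \ref{lem_mart} gives $\E_{z_j}u(Z_{\ell_j^2})\le C\ell_j^2$. By Step 4, the event $\{\mathbf e-W_1\in\cK\}$ has positive probability. On this event, Lemma \ref{lem_cone}(i) gives $u(z_j+\ell_j\mathbf e)\le u(Z_{\ell_j^2})$ for large $j$. This contradicts Fatou's lemma.

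Steps 1--3 therefore apply to every such sequence. Since $\{\nu>0\}\subset-\cK$, Step 2 and Lemma \ref{lem_cone}(ii) give the stated limit of $a(z_j')$. Then \eqref{mean} shows that every subsequential limit $U$ solves \eqref{pde}. Uniqueness proves (ii).
\end{proof}

Finally, the process does not skip scales when it approaches a regular point. Let $\operatorname{dist}(z):=\inf\{|w|:z+w\in S\}$.

\begin{lemma}\label{lem_jumps}
Start the process at time zero. Almost surely on the event that $0<\tau^*<T$ and $Z_{\tau^*-}=Z_{\tau^*}$ is regular,
\[
|X_s-X_{s-}|=o\big(\operatorname{dist}(Z_{s-})\big)\quad\text{as }s\uparrow\tau^*.
\]
\end{lemma}

\begin{proof}
Each regular point $z$ has a relatively compact open neighborhood $\cO$ in $\cE$ and constants $c,\delta_0>0$ such that
\[
\p_{z'}(Z_{\delta^2}\in S)\ge c\quad\text{if }z'\in\cO\text{ and }\operatorname{dist}(z')\le\delta\le\delta_0.
\]
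Indeed, suppose that $z_j\to z$, $\delta_j\to0$, $z_j+\delta_jw_j\in S$ and $w_j\to w$. Then Lemma \ref{lem_cone}(i) gives $\liminf_j\p_{z_j}(Z_{\delta_j^2}\in S)\ge\p(W_1-w\in\cK)>0$.

By the Markov property,
\[
c\,\p\big(s<\tau^*,\ Z_s\in\cO,\ \operatorname{dist}(Z_s)\le\delta\big)\le\p(s<\tau^*\le s+\delta^2).
\]
Integrating over $s$, we find that the expected time spent in $\cO\cap\{\operatorname{dist}\le\delta\}$ before $\tau^*$ is at most $C\delta^2$. This also holds for $\delta>\delta_0$, because $\cO$ is bounded in time. Now fix $\eps>0$, and count the times $s<\tau^*$ with $Z_{s-}\in\cO$ and $|X_s-X_{s-}|>\eps\operatorname{dist}(Z_{s-})$. By the compensation formula, their expected number is at most $C\eps^{-2}\int|\xi|^2\Pi(\diff\xi)<\infty$. Countably many of the sets $\cO$ cover the regular points, and the claim follows.
\end{proof}

\section{The first-order cost of waiting}\label{sec_main}

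For $x\in\R^{1+d}$, start the process at $(0,x)$ and define
\begin{equation}\label{mu}
\mu_x(\diff t):=\E\Big[e^{-q\tau^*}\kappa(Z_{\tau^*})\Big(1_{\{Y_{\tau^*}\ne Y_{\tau^*-}\}}+\frac12\,1_{\{Y_{\tau^*}=Y_{\tau^*-}\}}\Big);\ \tau^*\in\diff t\Big],\quad0<t<T.
\end{equation}
By Propositions \ref{prop_entry} and \ref{prop_blowup}, this is a finite nonnegative measure for every $y$ and almost every $r$. Summing over the units of control, we put
\[
\bar\mu_x:=\int_0^\infty\mu_{x+\ell\mathbf e}\,\diff\ell.
\]
Neither measure depends on the clock. The following is our main result.

\begin{theorem}\label{thm_main}
Suppose that Assumptions \ref{ass_Y}--\ref{ass_clock} hold.
\begin{enumerate}
\item[(i)] For every $y$ and Lebesgue-almost every $r$, with $x=(r,y)$,
\[
\lim_{h\downarrow0}\frac{u(0,x)-u^h(0,x)}h=\frac{\E\zeta^2}2\int_{(0,T)}\frac{\mu_x(\diff t)}{\lambda(t)}.
\]
The exceptional set of levels does not depend on the clock.
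\item[(ii)] For every $x$, the measure $\bar\mu_x$ is finite and
\[
\lim_{h\downarrow0}\frac{v^h(x)-v(x)}h=\frac{\E\zeta^2}2\int_{(0,T)}\frac{\bar\mu_x(\diff t)}{\lambda(t)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The exceptional set in (i) cannot be removed. Let $Y$ be a standard Brownian motion, $T=\infty$ and $g(r,y)=r+q\sin^2y-\cos2y$. At $r=0$, we have $\Phi(z,\tau)=\sin^2y-\E[e^{-q\tau}\sin^2Y_\tau]$. Hence $u=u^h=\sin^2y$, although $\kappa=1$ at the entry points.
\end{remark}

The rest of this section proves Theorem \ref{thm_main}. Let $\beta(s):=\min\{S_n-s:S_n\ge s\}$ be the residual lifetime. The renewal measure of an interval of unit length is bounded, so that
\[
\p(\beta(s)>b)\le C\sum_{i\ge0}\p(\zeta>b+i).
\]
The right side is integrable in $b$. Hence the family $\{\beta(s):s\ge0\}$ is uniformly integrable. By the renewal reward theorem,
\begin{equation}\label{cesaro}
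\frac1s\int_0^s\E\beta(s')\,\diff s'\to\frac{\E\zeta^2}2,\qquad s\to\infty.
\end{equation}

Let $D^h:=u-u^h$ on $\cE$, and let $D^h:=0$ for $t\ge T$. For $b\ge0$, define the waiting time $\varsigma$ by $\Lambda(t+\varsigma)-\Lambda(t)=hb$, and put
\begin{equation}\label{Db}
D^h(z,b):=\E_z\big[A_\varsigma+e^{-q\varsigma}D^h(Z_\varsigma)\big].
\end{equation}
By Lemma \ref{lem_mart}, this is the loss when the next opportunity is $\varsigma$ time units away. The Bellman equation for $u^h$ therefore reads
\begin{equation}\label{bellman}
D^h(z)=\min\big\{u(z),\ \E D^h(z,\zeta)\big\},\qquad z\in\cE.
\end{equation}

\begin{lemma}\label{lem_apriori}
There are constants $C$ and $C_1$ such that, for all $z\in\cE$, $h>0$ and $b\ge0$,
\[
D^h(z)\le Ch\,\E_z\big[e^{-q\tau^*}(1+|X_{\tau^*}|);\ \tau^*<\theta\big]\le C_1h(1+|x|)
\]
and $D^h(z,b)\le Ch(1+b)(1+|x|)$.
\end{lemma}

\begin{proof}
Stop at the first opportunity that is not earlier than $\tau^*$, or at $\theta$ if that comes first. Since $\psi\ge0$, the loss is at most the expected discounted integral of $g^-$ over the delay. Given $L$, the delay has mean at most $h\sup_s\E\beta(s)/\inf\lambda$. The strong Markov property and \eqref{moments} give the first claim. The second follows from \eqref{Db} and $a\le g^-$.
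\end{proof}

Near a regular point, the loss is governed by the following one-dimensional problem, which is solved in Appendix \ref{app_cell}. For $\zeta\equiv1$, it is the problem of \cite{Chernoff,DW05}.

\begin{lemma}\label{lem_cell}
Let $\mathsf W$ be a standard Brownian motion independent of $\zeta$. There is a bounded Borel function $\sD\ge0$ on $\R$ such that, with
\[
\sD(\gamma,b):=\E\Big[\int_0^b1_{\{\gamma+\mathsf W_s<0\}}\diff s+\sD(\gamma+\mathsf W_b)\Big],
\]
we have $\sD(\gamma)=\min\{(\gamma^+)^2,\ \E\sD(\gamma,\zeta)\}$ for all $\gamma$. Moreover, $\sD(\gamma)\to\E\zeta^2/4$ as $\gamma\to\infty$.
\end{lemma}

\begin{lemma}\label{lem_local}
Let $z=(t,x)\in S$, $h_j\to0$, $b_j\to b$ and $\delta_j^2:=h_j/\lambda(t)$.
\begin{enumerate}
\item[(i)] If $z\in S^\circ$, or if $z\in\partial S$ is quadratic with $\kappa(z)=0$, then $\delta_j^{-2}D^{h_j}(z,b_j)\to\kappa(z)b$.
\item[(ii)] If $z$ is regular, then for every sequence \eqref{seq} with $z_j\in\partial S$ and $w\in V$,
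\[
\delta_j^{-2}D^{h_j}(z_j',b_j)\to\kappa(z)\,\sD(\nu(w),b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The waiting times in \eqref{Db} satisfy $\varsigma_j/\delta_j^2\to b$. By Lemma \ref{lem_apriori} and \eqref{moments}, the variables $\delta_j^{-2}A_{\varsigma_j}$ and $\delta_j^{-2}D^{h_j}(Z_{\varsigma_j})$ are uniformly integrable.

(i) We have $\delta_j^{-2}\E_zA_{\varsigma_j}\to\kappa(z)b$, and $\delta_j^{-2}u(Z_{\varsigma_j})\to0$ in probability. For $z\in S^\circ$ this follows from right-continuity, and otherwise from Proposition \ref{prop_blowup}(i). Since $0\le D^h\le u$, the claim follows.

(ii) We use half-relaxed limits, as in \cite{BS}. Fix $z_j$ and $h_j$, and write $\kappa=\kappa(z)$ and $U=\kappa(\nu^+)^2$. For $w\in V$, put
\[
\overline d(w):=\lim_{M\to\infty}\lim_{\eps\downarrow0}\limsup_j\ \sup_{|s|\le M,\ |w'-w|<\eps}\delta_j^{-2}D^{h_j}(t_j+\delta_j^2s,\ x_j+\delta_jw'),
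\]
where $w'$ ranges over $\R^{1+d}$. Define $\underline d$ in the same way with $\liminf$ and $\inf$. Both are bounded Borel functions. For a bounded Borel function $\phi$ on $V$, let
\[
\mathcal B\phi(w):=\min\Big\{U(w),\ \E\Big[\kappa\int_0^\zeta1_{\{\nu(w+W_s)<0\}}\diff s+\phi(w+W_\zeta)\Big]\Big\}.
\]
Proposition \ref{prop_blowup}(ii) and Fatou's lemma, applied to \eqref{Db} and \eqref{bellman}, give $\overline d\le\mathcal B\overline d$ and $\underline d\ge\mathcal B\underline d$. Here the last bound of Lemma \ref{lem_apriori} justifies the integration over $\zeta$.

We claim that if $\phi_1\le\mathcal B\phi_1$ and $\phi_2\ge\mathcal B\phi_2$ are bounded, then $\phi_1\le\phi_2$. Put
\[
w_n:=w+W_{S_n},\qquad\alpha_n:=\kappa\int_0^{S_n}1_{\{\nu(w+W_s)<0\}}\diff s,\qquad N:=\inf\{n\ge0:\phi_2(w_n)\ge U(w_n)\}.
\]
The sequence $\alpha_n+\phi_1(w_n)$ is a submartingale, and $\alpha_n+\phi_2(w_n)$ is a supermartingale up to $N$. Thus $\E\alpha_N<\infty$. Since $\alpha_\infty=\infty$ a.s., we have $N<\infty$ a.s. Therefore
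\[
\phi_1(w)\le\E[\alpha_N+U(w_N)]\le\phi_2(w),
\]
which proves the claim.

By Lemma \ref{lem_cell}, $\kappa\,\sD\circ\nu$ is a bounded fixed point of $\mathcal B$. Hence $\overline d=\underline d=\kappa\,\sD\circ\nu$. Passing to the limit in \eqref{Db} once more proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
(i) Fix a level $r$ for which Proposition \ref{prop_entry} holds, and start the process at $(0,x)$. For $s<T$, define
\[
\Xi_s^h:=h^{-1}e^{-qs}\int_{[0,\infty)}D^h(Z_s,b)\ \p\big(\beta(\Lambda(s)/h)\in\diff b\big),
\]
and put $\Xi^h_T:=0$. By Lemma \ref{lem_apriori} and \eqref{moments}, all these variables are bounded by a single integrable variable.

\emph{Step 1: reduction to the boundary layer.} Fix $M\ge C_1$, and let
\[
\rho_h:=\inf\{s\ge0:u(Z_s)\le Mh(1+|X_s|)\}\wedge T\ \le\ \tau^*.
\]
By \eqref{bellman}, the sequence $A_{T_n}+e^{-qT_n}D^h(Z_{T_n})$ is a submartingale, and it is dominated by an integrable variable. At the opportunities before $\rho_h$, we have $D^h<u$. So the sequence is a martingale up to the first opportunity that is not earlier than $\rho_h$.

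Let $\rho\le\tau^*$ be a stopping time of $(\cF_t)$, and evaluate the sequence at the first opportunity not earlier than $\rho$. The conditional expectation of this value given $\cF_\rho$ is $h\Xi^h_\rho$, because $A_\rho=0$ and the clock is independent of $L$. Optional sampling therefore gives
\begin{equation}\label{reduction}
h^{-1}D^h(0,x)=\E\,\Xi^h_{\rho_h},\qquad\Xi^h_{\rho_h}\le\E[\Xi^h_{\tau^*}\mid\cF_{\rho_h}].
\end{equation}
As $h\downarrow0$, the times $\rho_h$ increase. By quasi-left-continuity and the continuity of $u$, their limit is $\tau^*$, and $Z_{\rho_h}\to z^*:=Z_{\tau^*}$ a.s.\ on $\{\tau^*<T\}$.

If $(0,x)\in S$, both sides in (i) vanish. Otherwise $\tau^*>0$, and we split the sample space into
\[
\Gamma_{\rm j}:=\{\tau^*<T,\ z^*\in S^\circ\},\qquad\Gamma_{\rm r}:=\{\tau^*<T,\ z^*\text{ is regular}\}
\]
and the remainder $\Gamma_0$. By Propositions \ref{prop_entry} and \ref{prop_blowup}, up to null sets, $\Gamma_{\rm j}$ is the event of entry by a jump. On $\Gamma_0$, either $\tau^*=T$, or $z^*\in\partial S$ is quadratic with $\kappa(z^*)=0$. On $\{\tau^*<T\}$, write
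\[
\Theta:=e^{-q\tau^*}\kappa(z^*)/\lambda(\tau^*).
\]

\emph{Step 2: the event $\Gamma_{\rm j}$.} Here $\rho_h=\tau^*$ for small $h$, because $Z_{\rho_h}\to z^*\in S^\circ$. By Lemma \ref{lem_local}(i) and the uniform integrability of $\beta$,
\[
\Xi^h_{\rho_h}-\Theta\,\bar\beta(\Lambda(\tau^*)/h)\to0,\qquad\text{where }\bar\beta(s):=\E\beta(s).
\]
A L\'evy process a.s.\ has no jump in a given Lebesgue-null set of times. So the measure $\E[\Theta;\ \Gamma_{\rm j},\ \tau^*\in\diff t]$ is absolutely continuous. By \eqref{cesaro}, the bounded functions $\bar\beta(\Lambda(\cdot)/h)$ converge to $\E\zeta^2/2$ in the weak-$*$ topology of $L^\infty$. Hence
\begin{equation}\label{limj}
\E[\Xi^h_{\rho_h};\Gamma_{\rm j}]\to\frac{\E\zeta^2}2\,\E[\Theta;\Gamma_{\rm j}].
\end{equation}

\emph{Step 3: the event $\Gamma_0$.} Here $\Xi^h_{\tau^*}\to0$ by Lemma \ref{lem_local}(i). The event $\Gamma_0$ is determined by $\tau^*=\lim\rho_h$ and $z^*=\lim Z_{\rho_h}$. Thus $\p(\Gamma_0\mid\cF_{\rho_h})\to1_{\Gamma_0}$ in probability. By \eqref{reduction} and dominated convergence,
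\begin{equation}\label{lim0}
\E[\Xi^h_{\rho_h};\Gamma_0]\le\E\big[\Xi^h_{\tau^*}\,\p(\Gamma_0\mid\cF_{\rho_h})\big]\to0.
\end{equation}

\emph{Step 4: the event $\Gamma_{\rm r}$.} We argue path by path. The path is continuous at $\tau^*$, so $0<\rho_h<\tau^*$ for small $h$, and $Z_{\rho_h-}\to z^*$. Take $V$ and $\nu$ at $z^*$, and choose $w_0\in V$ with $\nu(w_0)=1$. Let $\ell_h>0$ be the least $\ell>0$ with $Z_{\rho_h-}-\ell w_0\in S$. Since $z^*-\eps w_0\in S^\circ$ for small $\eps>0$, this number exists for small $h$ and tends to zero. The points $z_h:=Z_{\rho_h-}-\ell_hw_0$ lie in $\partial S$ and tend to $z^*$. By Lemma \ref{lem_jumps},
\[
Z_{\rho_h}=z_h+\ell_h(w_0+o(1)).
\]
Proposition \ref{prop_blowup}(ii), at scale $\ell_h$, shows that $u(Z_{\rho_h-})$ and $u(Z_{\rho_h})$ are both asymptotic to $\kappa(z^*)\ell_h^2$. The first is at least $Mh(1+|X_{\rho_h-}|)$, and the second is at most $Mh(1+|X_{\rho_h}|)$. Therefore
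\[
\ell_h\sqrt{\lambda(\tau^*)/h}\to\gamma_M:=\big(M\lambda(\tau^*)(1+|X_{\tau^*}|)/\kappa(z^*)\big)^{1/2}.
\]
Lemma \ref{lem_local}(ii) and the uniform integrability of $\beta$ now give
\begin{equation}\label{limr}
\limsup_{h\downarrow0}\Big|\Xi^h_{\rho_h}-\frac{\E\zeta^2}4\,\Theta\Big|\le\Theta\,\epsilon(\gamma_M),\qquad\epsilon(\gamma):=\sup_{s\ge0}\Big|\E\sD(\gamma,\beta(s))-\frac{\E\zeta^2}4\Big|.
\end{equation}
By Lemma \ref{lem_cell}, $\sD(\gamma,b)\le b+C$, and $\sD(\gamma,b)\to\E\zeta^2/4$ as $\gamma\to\infty$, locally uniformly in $b$. So $\epsilon$ is bounded and tends to zero at $+\infty$.

Combine \eqref{reduction}--\eqref{limr}, and let $M\to\infty$. This gives
\[
h^{-1}D^h(0,x)\to\frac{\E\zeta^2}2\Big(\E[\Theta;\Gamma_{\rm j}]+\frac12\,\E[\Theta;\Gamma_{\rm r}]\Big),
\]
which is (i).

(ii) Start from $(0,x+\ell\mathbf e)$ with $\ell\ge0$. By \eqref{positive}, $1+\ell\le C_x(1+|Y_{\tau^*}|)$ on $\{\tau^*<T\}$. Lemma \ref{lem_apriori} then gives
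\[
h^{-1}D^h(0,x+\ell\mathbf e)\le\frac{C_x}{(1+\ell)^2}\,\E\sup_{s<T}e^{-qs}(1+|Y_s|)^3.
\]
The claim follows from (i), Proposition \ref{prop_layer} and dominated convergence.
\end{proof}

\section{The optimal schedule as $n\to\infty$}\label{sec_schedule}

We now let the controller choose the opportunities in advance. For a finite set $\cT\subset(0,T)$, let $v^{\cT}$ and $u^{\cT}$ be the values when the opportunities are $\{0\}\cup\cT$. If $\Sigma=0$, there are no regular points. By Step 2 of the last proof, $\bar\mu_x$ then has a density $k_x$.

\begin{theorem}\label{thm_schedule}
Suppose that Assumptions \ref{ass_Y} and \ref{ass_f} hold, that $T<\infty$ and that $\Sigma=0$. Then, for every $x$,
\[
\lim_{n\to\infty}n\inf_{|\cT|\le n}\big(v^{\cT}(x)-v(x)\big)=\frac12\Big(\int_0^T\sqrt{k_x(t)}\,\diff t\Big)^2.
\]
\end{theorem}

The proof shows that this limit is approached by schedules whose frequency is approximately proportional to $\sqrt{k_x}$, as in the square-root rule of scalar quantization.

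\begin{proof}
Write $k=k_x$. Take $\zeta\equiv1$ and $h=\Lambda(T)/n$ in Theorem \ref{thm_main}(ii). This bounds the upper limit by $\frac12\int_0^T\lambda\,\diff t\int_0^T(k/\lambda)\,\diff t$. Choose $\lambda=(k'+\eps)^{1/2}$ with $k'\ge0$ continuous. Letting $k'\to k$ in $L^1$ and then $\eps\downarrow0$ gives the upper bound.

For the lower bound, take any $\cT_n$ with $|\cT_n|\le n$, and fix $M>0$. Let $\omega_n(t)$ be the time from $t$ to the first point of $\cT_n\cup\{T\}$ in $[t,T]$. Fix $\ell$ such that Proposition \ref{prop_entry} holds at $x+\ell\mathbf e$, and let $\tau_n$ be optimal for $u^{\cT_n}$. By Lemma \ref{lem_mart},
\[
D_n:=(u-u^{\cT_n})(0,x+\ell\mathbf e)=\E\big[A_{\tau_n}+e^{-q\tau_n}u(Z_{\tau_n})1_{\{\tau_n<T\}}\big].
\]
We claim that
\begin{equation}\label{lower}
\Big(\int\min(n\omega_n,M)\,\diff\mu_{x+\ell\mathbf e}-nD_n\Big)^+\to0.
\end{equation}
It suffices to consider the case $\tau^*>0$ and subsequences along which $D_n\to0$. On $\Gamma_{\rm j}$, we have $\inf_{s<\tau^*}u(Z_s)>0$, because $\rho_h=\tau^*$ for small $h$. Hence $\p(\Gamma_{\rm j},\ \tau_n<\tau^*)\to0$. On $\Gamma_{\rm j}\cap\{\tau_n\ge\tau^*\}$, we have $\tau_n\ge\tau^*+\omega_n(\tau^*)$. By right-continuity,
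\[
nA_{\tau_n}\ge\big(e^{-q\tau^*}\kappa(Z_{\tau^*})-o(1)\big)\min(n\omega_n(\tau^*),M).
\]
Dominated convergence proves \eqref{lower}.

The left side of \eqref{lower} is at most $M\mu_{x+\ell\mathbf e}((0,T))$, which is integrable in $\ell$. Proposition \ref{prop_layer} holds for $\cT_n$ with the same proof. Therefore
\begin{equation}\label{lower2}
\liminf_nn\big(v^{\cT_n}(x)-v(x)\big)\ge\liminf_n\int_0^Tk\min(n\omega_n,M)\,\diff t.
\end{equation}
Fix $\alpha>0$, and suppose first that $k$ is a step function. Its jumps and the points of $\cT_n$ cut $(0,T)$ into at most $n+O(1)$ intervals $I$. On each of them, with $c:=\min(\alpha/\sqrt k,M)$,
\[
\int_Ik\min(n\omega_n,M)\,\diff t\ge\frac kn\int_0^{n|I|}\min(s,M)\,\diff s\ge kc|I|-\frac{kc^2}{2n}\ge kc|I|-\frac{\alpha^2}{2n}.
\]
So the right side of \eqref{lower2} is at least $\int_0^T\min(\alpha\sqrt k,Mk)\,\diff t-\alpha^2/2$. Both expressions are Lipschitz in $k\in L^1$, and the bound extends to all $k$. Let $M\to\infty$ and optimize over $\alpha$.
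\end{proof}

\section{Examples}\label{sec_examples}

In this section, $\lambda\equiv1$.

\subsection{Poisson, Erlang and periodic opportunities}
We have $\E\zeta^2=1$ for a periodic clock, $\E\zeta^2=2$ for a Poisson clock, and $\E\zeta^2=1+1/N$ for an Erlang clock with $N$ phases. Write $|\bar\mu_x|$ for the total mass of $\bar\mu_x$. Theorem \ref{thm_main}(ii) gives
\begin{align*}
v^{\text{Poisson, rate }\eta}(x)-v(x)&=\frac{|\bar\mu_x|}\eta+o(1/\eta),\\
v^{\text{Erlang}(N),\text{ mean }h}(x)-v^{\text{period }h}(x)&=\frac{|\bar\mu_x|}{2N}\,h+o(h),\\
v^{\text{Poisson, rate }2/h}(x)-v^{\text{period }h}(x)&=o(h).
\end{align*}
Thus, when $\bar\mu_x\ne0$ and $h$ is small, one exponential phase at the doubled rate is more accurate than a fixed number of Erlang phases at the original rate.

For a concrete case, take the model of Remark \ref{rem_NY} with $f_0(y)=y^2$, $C_0=0$ and $r=0$. Let $Y$ be a driftless Brownian motion with variance $\sigma^2$, and put $\phi:=\sqrt{2q}/\sigma$. The optimal barrier is $b^*=-1/\phi$, and $\kappa=2/\phi$ there. Every entry is continuous. So, for $y\ge b^*$,
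\[
|\bar\mu_x|=\int_0^\infty\frac1\phi\,e^{-\phi(y+\ell-b^*)}\diff\ell=\frac{\sigma^2}{2q}\,e^{-\phi(y-b^*)}.
\]
If instead $-Y$ is a Poisson process of rate $\sigma^2$, then $b^*=0$, and $\kappa(y)=-2y$ for $y<0$. Every entry is by a jump, and $|\bar\mu_x|=\sigma^2/q$ at $y=b^*$. Started at the barrier, the jump model loses twice as much as the Brownian model with the same variance.

\subsection{Bermudan puts}
Let $T<\infty$, let $Y$ satisfy Assumption \ref{ass_Y}, and let $G$ be a linear function on $\R^d$. This includes baskets of exponential L\'evy processes with finite fourth moments. Let $P(t,y)$ be the price of the American option with payoff $(K-G(Y))^+$ and interest rate $q$. Let $P^h$ be the price when exercise is allowed only at the multiples of $h$ and at $T$. Put
\[
r:=-K,\qquad g(r,y):=qr+qG(y)-G(\sigma(y)\E L_1),\qquad\psi(r,y):=(r+G(y))^+.
\]
These functions satisfy Assumption \ref{ass_f}. Early exercise with zero payoff can be replaced by waiting until $T$. Dynkin's formula therefore gives $P=K-G+u$ and $P^h=K-G+u^h$. By Theorem \ref{thm_main}(i), for every $y$ and almost every strike,
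\[
P(0,y)-P^h(0,y)=\frac h2\,\mu_{(-K,y)}((0,T))+o(h).
\]
Hence the two-point extrapolation $2P^{h/2}-P^h$ has error $o(h)$. Without jumps and dividends, $\kappa=qK$, and the leading term is $\frac14hqK\,\E[e^{-q\tau^*};\ 0<\tau^*<T]$.

\section{Concluding remarks}\label{sec_conclusion}

We have found the first-order loss from restricting one-directional control to renewal times, for smooth uniformly convex costs and arbitrary L\'evy noise with a fourth moment. The clock enters only through its mean waiting time. The free boundary enters only through the cost of postponement $\kappa$ and the way in which the boundary is reached.

Our assumptions exclude running costs with a kink, such as $|y|$, which are allowed in \cite{NY}. They also exclude control in several directions. In that case Proposition \ref{prop_layer} is not available, and a different argument would be needed.

Theorem \ref{thm_schedule} is proved only for $\Sigma=0$. With a Gaussian part, Theorem \ref{thm_main} shows that constant $\zeta$ minimizes the first-order loss among renewal clocks with a given frequency. An irregular schedule that is known in advance also lets the controller adapt the barrier to the coming gaps. We do not know whether this advantage can ever outweigh the longer mean wait.

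\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop_layer}}\label{app_layer}
Write $z_\ell:=(0,x+\ell\mathbf e)$. For a strategy $R$, let $\tau_\ell:=\inf\{t:R_t>\ell\}\wedge T$. We have
\[
f(r+R_t,Y_t)-f(r,Y_t)=\int_0^\infty g(r+\ell,Y_t)1_{\{R_t>\ell\}}\diff\ell,
\]
and similarly for $F$. Since $\psi\ge0$ and $\int_0^\infty g^-(r+\ell,y)\diff\ell\le C(1+|x|)^2$, Fubini's theorem applies. The cost of $R$ minus the cost of the zero strategy is therefore
\[
\int_0^\infty\big(\Phi(z_\ell,T)-\Phi(z_\ell,\tau_\ell)\big)\diff\ell\ \ge\ \int_0^\infty\big(\Phi(z_\ell,T)-u(z_\ell)\big)\diff\ell.
\]
The last integrand is nonpositive, and it is integrable by the same bound on $g^-$.

Conversely, the optimal times $\tau_\ell^*$ for $z_\ell$ are nondecreasing in $\ell$. The strategy $R_t:=\int_0^\infty1_{\{\tau^*_\ell\le t\}}\diff\ell$ is finite by \eqref{positive}, and it attains the lower bound. The same argument applies to the restricted problem, with $u^h$ in place of $u$. Subtracting the two identities proves the claim.

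\subsection{Proof of Lemma \ref{lem_key}}\label{app_key}
Let $z\notin S$, and put $m=m(z):=\E_z\int_0^{\tau^*}e^{-qs}\diff s>0$. We use the stopping time that is optimal for $z$ from nearby initial points, driven by the same $L$.

If $T=\infty$, then $u$ does not depend on $t$, and a shift of the initial state shifts the whole path. Taylor's formula gives \eqref{key} with $p(z):=m^{-1}\E_z\int_0^{\tau^*}e^{-qs}\nabla g(X_s)\diff s$.

Now let $T<\infty$. Choose $\eps_0\le1$ so that $\theta\ge3\eps_0$ and $t-\eps_0>-1$ on the given compact set. Put $\tau:=\tau^*$ on $\{\tau^*<\theta\}$, and $\tau:=\infty$ otherwise. Writing $X^{x'}$ for the solution started at $x'$, define
\[
\Psi(\theta',x'):=\E\Big[\int_0^{\tau\wedge\theta'}e^{-qs}g(X^{x'}_s)\diff s+e^{-q\theta'}\psi(X^{x'}_{\theta'})1_{\{\tau\ge\theta'\}}\Big].
\]
Then $\Psi(\theta',x')\le u(T-\theta',x')$, with equality at $(\theta,x)$.

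\emph{Moment bounds.} We have $\p(\tau\ge\eps_0)\le Cm$, and hence $\E[\tau\wedge(\theta+\eps_0)]\le Cm$. Let $0<|w|\le\eps_0$, $X:=X^x$ and $X':=X^{x+w}$. Let $J$ solve the linearized equation along $X$ with $J_0=I$. Note that $J_s\mathbf e=\mathbf e$. Put
\[
Q_s:=|X_s-x|^2+|J_s-I|^2+|w|^{-4}|X'_s-X_s-w|^4+|w|^{-4}|X'_s-X_s-J_sw|^2.
\]
Each term has the form $|\int_0^sH\,\diff L|^i$, with $i\in\{2,4\}$ and $|H_s|^i\le C(1+Q_{s-})$. For the last term, this follows from
\[
|\sigma(X')-\sigma(X)-D\sigma(X)Jw|\le C\big(|X'-X-Jw|+|X'-X|^2\big).
\]
Since $\E|L_1|^4<\infty$, the Burkholder--Davis--Gundy inequality gives
\[
\E Q_{s\wedge\tau}\le C\,\E[s\wedge\tau]+C\int_0^s\E Q_{s'\wedge\tau}\,\diff s'.
\]
By Gronwall's lemma, $\E Q_{s\wedge\tau}\le Cm$ for $s\le\theta+\eps_0$. Hence
\begin{equation}\label{Q}
\E\int_0^{\tau\wedge\theta}(1+Q_s)\diff s\le Cm,\qquad\E[1+Q_s;\ \tau\ge s]\le Cm\quad\text{for }\eps_0\le s\le\theta+\eps_0.
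\end{equation}

\emph{Shift in space.} Let $\psi'$ be a bounded Borel selection of the subgradient of the semiconvex function $\psi$. Then $\psi'\cdot\mathbf e\ge0$. Define
\[
p(z):=\frac1m\,\E\Big[\int_0^{\tau\wedge\theta}e^{-qs}J_s^\top\nabla g(X_s)\diff s+e^{-q\theta}J_\theta^\top\psi'(X_\theta)1_{\{\tau\ge\theta\}}\Big].
\]
Then $p(z)\cdot\mathbf e\ge c_0$, and $|p(z)|\le C$ by \eqref{Q}. We have
\[
g(X'_s)\ge g(X_s)+\nabla g(X_s)\cdot J_sw-C|w|^2(1+Q_s),
\]
and likewise for $\psi$. By \eqref{Q},
\begin{equation}\label{space}
\Psi(\theta,x+w)\ge u(z)+m\big(p(z)\cdot w-C|w|^2\big).
\end{equation}

\emph{A semigroup estimate.} Let $P_s$ be the semigroup of $X$, discounted at rate $q$. By the semiconvexity of $\psi$, there is $C$ such that, for $0<s\le\eps_0$,
\[
\chi_s(x'):=P_s\psi(x')-\psi(x')+Cs(1+|x'|^2)\ge0.
\]
Fix $M\ge1$. The variable $B_{(M+1)s}$ has the law of $(1+1/M)^{1/2}B_{Ms}$, and $\psi$ is Lipschitz. So \eqref{small} gives
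\[
|P_{(M+1)s}\psi(x')-P_{Ms}\psi(x')|\le(1+|x'|)\big(C\sqrt{s/M}+o(\sqrt s)\big),
\]
with $C$ independent of $M$. Apply $P_{s'-Ms}$ to this inequality, where $\eps_0\le s'\le T+1$ and $s$ is small. Since $M$ is arbitrary, we obtain
\begin{equation}\label{semigroup}
P_{s'}\chi_s(x')\le\varpi_0(s)(1+|x'|^2),\qquad\varpi_0(s)=o(\sqrt s),
\end{equation}
uniformly in $x'$ and in these $s'$.

\emph{Shift in time.} Let $0<s\le\eps_0$, and compare $\Psi(\theta\pm s,x+w)$ with $\Psi(\theta,x+w)$. Note that $1+|X'|^2\le C(1+Q)$. By \eqref{Q}, the integral term changes by at most $Csm$.

For the horizon $\theta+s$, we have $\{\tau\ge\theta+s\}=\{\tau\ge\theta\}$. The terminal term therefore changes by
\[
e^{-q\theta}\E[(P_s\psi-\psi)(X'_\theta);\ \tau\ge\theta]\ge-Csm.
\]
For the horizon $\theta-s$, we use $\psi\ge0$ and $\chi_s\ge0$. The terminal term decreases by at most
\begin{align*}
e^{-q(\theta-s)}\E[(P_s\psi-\psi)(X'_{\theta-s});\ \tau\ge\theta-s]
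&\le e^{-q(\theta-s)}\E[\chi_s(X'_{\theta-s});\ \tau\ge\eps_0]\\
&=e^{-q\eps_0}\E[P_{\theta-s-\eps_0}\chi_s(X'_{\eps_0});\ \tau\ge\eps_0].
\end{align*}
By \eqref{semigroup} and \eqref{Q}, this is at most $C\varpi_0(s)m$. Together with \eqref{space}, these bounds give \eqref{key}, with $\varpi$ a continuous nondecreasing majorant of $C(s+\varpi_0(s))$ that is still $o(\sqrt s)$.

\subsection{Proof of Lemma \ref{lem_mart}}\label{app_mart}
Near a point of $S^\circ$, the integrand in \eqref{kappa} vanishes for small $\xi$. So $\kappa$ is finite and continuous on $S^\circ$.

The Snell envelope $N_s:=\int_0^se^{-qs'}g(X_{s'})\diff s'+e^{-qs}u(Z_s)$ is a supermartingale. From any fixed time until the next visit to $S$, it is a martingale. Stopping it at $\tau^*\wedge s$ gives
\[
u(z)\le\E_z\Big[\int_0^se^{-qs'}g^+(X_{s'})\diff s'+e^{-qs}u(Z_s)\Big].
\]
Hence $N_s+\int_0^se^{-qs'}g^-(X_{s'})\diff s'$ is a submartingale. The increasing process in the Doob--Meyer decomposition of $N$ therefore has a density with values in $[0,e^{-qs}g^-(X_s)]$.

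We identify this density by considering the process from a rational time until it leaves a small ball whose closure lies in $\cE\setminus S$ or in $S^\circ$. In the first case, the density is zero. In the second case, $u(Z)$ changes only by jumps, and the compensation formula shows that the density is $e^{-qs}\kappa(Z_s)$. In particular, $0\le\kappa\le g^-$ on $S^\circ$. It follows that
\begin{equation}\label{dynkin}
u(z)=\E_z[N_s+A_s],\qquad s\le\theta,
\end{equation}
whenever $Z$ spends no time on $\partial S$ under $\p_z$. By \eqref{once} and Fubini's theorem, this is the case at $z+\ell\mathbf e$ for almost every $\ell$. As $\ell\downarrow0$, we have $a(\cdot+\ell\mathbf e)\to a$ pointwise. Dominated convergence therefore gives \eqref{dynkin} for every $z$. The Markov property completes the proof.

\subsection{Proof of Lemma \ref{lem_cell}}\label{app_cell}
The step $\mathsf W_\zeta$ is symmetric, has a density and has variance one. Let $H$ be the first ascending ladder height of the corresponding random walk. It is nonlattice and has a finite mean. We use the Wiener--Hopf factorization \cite[Chapters XII and XVIII]{Feller}. It states that
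\begin{equation}\label{WH}
\delta_0-\operatorname{law}(\mathsf W_\zeta)=\big(\delta_0-\operatorname{law}(H)\big)*\big(\delta_0-\operatorname{law}(-H)\big),
\end{equation}
where $\delta_0$ is the unit mass at zero. Thus $|1-\E e^{ikH}|^2=1-\E e^{-k^2\zeta/2}$ for $k\in\R$, and so $2(\E H)^2=1$. Let $O$ have the density $\p(H>s)/\E H$ on $(0,\infty)$. Then
\[
|\E e^{ikO}|^2=\frac{1-\E e^{-k^2\zeta/2}}{k^2/2}=1-\frac{\E\zeta^2}4k^2+o(k^2).
\]
Hence $\operatorname{Var}O=\E\zeta^2/4$. In particular, $\E H^3<\infty$.

Put $\gamma_0:=\E O=\E H^2/(2\E H)>0$. Let $\mathcal U$ be the renewal measure of $H$, including its atom at zero, and define
\[
\varphi(\gamma):=2\,\E H\int_{[0,\infty)}(\gamma-\gamma_0-s)^+\,\mathcal U(\diff s),\qquad\sD(\gamma):=(\gamma^+)^2-\varphi(\gamma).
\]
We have $\varphi(\gamma)-\E\varphi(\gamma-H)=2\,\E H\,(\gamma-\gamma_0)^+$. By \eqref{WH},
\[
\varphi(\gamma)-\E\varphi(\gamma+\mathsf W_\zeta)=2\,\E H\ \E\big[(\gamma-\gamma_0)^+-(\gamma+H-\gamma_0)^+\big].
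\]
The right side equals $-1$ for $\gamma\ge\gamma_0$. It is at least $-1$ for $\gamma<\gamma_0$, where $\varphi=0$. Thus $\varphi(\gamma)=(\E\varphi(\gamma+\mathsf W_\zeta)-1)^+$. It\^o's formula gives
\[
\E((\gamma+\mathsf W_\zeta)^+)^2=(\gamma^+)^2+1-\E\int_0^\zeta1_{\{\gamma+\mathsf W_s<0\}}\diff s.
\]
These two identities yield the equation for $\sD$.

For $\gamma<\gamma_0$, we have $0\le\sD(\gamma)\le\gamma_0^2$. For $\gamma\ge\gamma_0$, let $G_n:=\gamma-H_1-\dots-H_n$, where the $H_i$ are independent copies of $H$. Let $N$ be the first $n$ with $G_n<\gamma_0$. Since
\[
G_n^2-\E[G_{n+1}^2\mid G_n]=2\,\E H\,(G_n-\gamma_0),
\]
summation over $n<N$ gives $\varphi(\gamma)=\gamma^2-\E G_N^2$. Hence $\sD(\gamma)=\E G_N^2$. By the key renewal theorem and $\E H^3<\infty$, the first two moments of the overshoot $\gamma_0-G_N$ converge to those of $O$ as $\gamma\to\infty$. Therefore $\sD$ is bounded, and
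\[
\sD(\gamma)\to\E(\gamma_0-O)^2=\operatorname{Var}O=\frac{\E\zeta^2}4.
\]

\end{document}
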